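# Which Parametrizations Are Slow for Every Viscosity Method?

Claude

*Autonomous unpublished manuscript*

We consider the evolution equation $0\in\dot u(t)+\partial(f+\varepsilon(t)g)(u(t))$ in a Hilbert space, with $f$ convex and $g$ strongly convex. We assume that, as $\varepsilon\to0$, the minimizers of $f+\varepsilon g$ converge to a point $x^*$ and the minimal values converge to $\inf f$, but we allow $g(x^*)=+\infty$. We characterize the nonincreasing parametrizations $\varepsilon(t)$ for which $u(t)\to x^*$ for all such pairs $(f,g)$. When $1/\varepsilon(t)$ is concave and $C^1$, the critical decay is $t^{-1/2}$. It becomes $t^{-2/3}$ if one of the two functions is required to be quadratic, and $(\ln t)/t$ if both are. Beyond these thresholds there are infinite-dimensional examples with unbounded trajectories. For $\varepsilon(t)=(1+t)^{-\alpha}$, convergence in quadratic mean persists up to $\alpha=2/3$, while for $2/3<\alpha\le1$ there is an example in $\mathbb R^3$ whose trajectories all converge to a minimizer of $f$ other than $x^*$.

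## 1. INTRODUCTION

Let $f,g:H\to\mathbb R\cup\{+\infty\}$ be closed proper convex functions on a real Hilbert space $H$, with $g$ strongly convex. The viscosity method replaces the problem

$$\min\{f(x):x\in H\}\tag{$P$}$$

by

$$\min\{f(x)+\varepsilon g(x):x\in H\},\tag{$P_\varepsilon$}$$

whose unique solution $x(\varepsilon)$ is expected to select a solution $x^*$ of $(P)$ as $\varepsilon\to0$. Attouch and Cominetti [3] proposed to reach $x^*$ by decreasing $\varepsilon$ while the steepest descent is running. In the present setting their method reads

$$\dot u(t)+\partial\big(f+\varepsilon(t)g\big)(u(t))\ni0.\tag{DADA}$$

Assuming $x(\varepsilon)\to x^*$, they proved that $u(t)\to x^*$ when

$$\int_0^{+\infty}\varepsilon(t)\,dt=+\infty\tag{1}$$

and either the optimal trajectory $x(\cdot)$ has finite length or $|dx/d\varepsilon|\,\dot\varepsilon/\varepsilon\to0$.

The length may be infinite even for $g=\frac12|\cdot|^2$, see Torralba [13] and Bolte and Pauwels [6]. For this $g$, however, condition (1) alone is sufficient, see Reich [12] and Cominetti, Peypouquet and Sorin [9]. Selection theorems for more general viscosities, under (1) and various side conditions, are due to Cabot [8], Attouch and Czarnecki [4], and Attouch, Cabot and Czarnecki [2]. Thus (1) has become the usual meaning of a "slow" parametrization.

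These selection theorems concern the case where $g$ is finite at some solution of $(P)$. The framework of [3] does not require this, and it fails in several standard situations:

- $g$ is a barrier and the solutions lie on the boundary;
- $g$ is the Dirichlet integral and the solutions have jumps (see Attouch [1] for viscosity methods in the calculus of variations);
- $g$ is an oversmoothing penalty in an inverse problem (see Natterer [11]).

We therefore ask: *knowing only that the viscosity method converges, which parametrizations guarantee that (DADA) converges to the same point?* We have not found this question in the literature.

**Example.** Suppose $g-\frac12|\cdot|^2$ is convex, and let $\varepsilon(t)=2^{-k}$ for $2^k\le1+t<2^{k+1}$. During the $k$th step the distance from $u(t)$ to $x(2^{-k})$ is divided by at least $e$. Hence $x(\varepsilon)\to x^*$ implies $u(t)\to x^*$.

This staircase lies between $1/(1+t)$ and $2/(1+t)$. One might expect $1/(1+t)$ to work as well, and $(1+t)^{-\alpha}$ with $\alpha<1$ to be safer still. Both expectations are wrong. In Sect. 3 we prove that a nonincreasing parametrization works for every convergent viscosity method, in the sense of Sect. 2, if and only if it satisfies (1) and is close to a staircase in a precise integral sense.

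In Sect. 4 we assume that $1/\varepsilon(t)$ is concave and $C^1$, and we obtain three thresholds.

| Class of pairs | Necessary and sufficient condition | Critical decay |
|---|---|---|
| all pairs | $\dot\varepsilon=O(\varepsilon^3)$ | $t^{-1/2}$ |
| $f$ or $g$ quadratic | $\dot\varepsilon=O(\varepsilon^{5/2})$ | $t^{-2/3}$ |
| $f$ and $g$ quadratic | $\dot\varepsilon=O(\varepsilon^2/\ln(1/\varepsilon))$ | $(\ln t)/t$ |

The counterexamples in these two sections are infinite-dimensional, and their trajectories are unbounded. The second threshold is already sharp when $g$ is the Dirichlet integral on an interval and $f$ has a Lipschitz gradient. In Sect. 5 we show that, for power laws and general pairs, the exponent $2/3$ separates convergence in the mean from possible convergence to a wrong solution.

The sufficient conditions in the table combine the tracking argument of [3] with estimates on the speed of $x(\varepsilon)$. Most of the work concerns necessity. The idea is that auxiliary variables, which move very little, can read the value of $\varepsilon$ and use it to shake a thin wedge. The minimizer stays near the tip, while the descent trajectory is pushed away from it as in Moreau's sweeping process [10]. In the linear case the wedge is replaced by widely separated relaxation rates, a device familiar from Baillon's theorem [5] on the failure of maximal regularity for continuous data.

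## 2. BASIC ASSUMPTIONS

Two closed proper convex functions $f,g$ on a Hilbert space form a *viscosity pair* if

- **(V1)** $g-\frac12|\cdot|^2$ is convex;
- **(V2)** $\inf_{\operatorname{dom}g}f=\inf_Hf>-\infty$;
- **(V3)** $x(\varepsilon)$ converges in norm to some $x^*$ as $\varepsilon\to0$.

Adding constants, we assume $\inf f=\min g=0$. Condition (V2) means that the value of $(P_\varepsilon)$ tends to that of $(P)$. In particular $x^*$ solves $(P)$.

A function is *quadratic* if, up to a constant, it equals $\frac12\|Lx-l\|^2$ on $\operatorname{dom}L$ and $+\infty$ elsewhere, where $L$ is a closed linear operator with values in a Hilbert space. We take $l$ in the closure of the range of $L$, so that the constant vanishes under our normalization.

A *parametrization* is a nonincreasing function $\varepsilon:[0,+\infty)\to(0,+\infty)$ tending to $0$, not necessarily continuous. A *trajectory* is a locally absolutely continuous $u:[0,+\infty)\to H$ satisfying (DADA) almost everywhere. The parametrization is *slow for a class* of viscosity pairs if, for every pair in the class, every trajectory converges in norm to $x^*$. The space $H$ may vary with the pair.

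Set $E(t)=\int_0^t\varepsilon$. By strong monotonicity, $e^{E(t)}|u_1(t)-u_2(t)|$ is nonincreasing for any two solutions.

**LEMMA 2.1.** *Each $u_0\in\operatorname{dom}f\cap\operatorname{dom}g$ is the initial point of a unique trajectory, and*
$$\int_0^{+\infty}|\dot u|^2\,dt\le f(u_0)+\varepsilon(0)g(u_0).$$

*Proof.* Approximate $\varepsilon$ uniformly on $[0,T]$ by nonincreasing step functions $\varepsilon_i$ with values in $[\varepsilon(T),\varepsilon(0)]$. The autonomous theory [7, Chap. III] gives solutions $u_i$. Since $g\ge0$, the energy does not increase at the jumps, so
$$\int_0^t|\dot u_i|^2+\varepsilon(T)g(u_i(t))\le f(u_0)+\varepsilon(0)g(u_0).$$
Moreover $\frac12\frac d{dt}|u_i-u_j|^2\le(\varepsilon_i-\varepsilon_j)(g(u_j)-g(u_i))$. Hence $u_i$ converges uniformly, and weakly in $H^1$, to some $u$. With $F_t=f+\varepsilon(t)g$, Fatou's lemma gives
$$\tfrac12|u(t_2)-\xi|^2-\tfrac12|u(t_1)-\xi|^2+\int_{t_1}^{t_2}F_t(u(t))\,dt\le\int_{t_1}^{t_2}F_t(\xi)\,dt$$
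for all $\xi$ and $t_1<t_2$. This implies (DADA) wherever $u$ is differentiable and $\varepsilon$ is continuous. ∎

For $p>0$ we write
$$h_p=pf+g,\qquad x_p=x(1/p),\qquad\varphi(p)=f(x_p),\qquad m(p)=\min(f+g/p).$$
Thus $0\le\varphi\le m$, and $m$ decreases to $0$ by (V2). Strong convexity gives $h_p(x)-h_p(x_p)\ge\frac12|x-x_p|^2$, whence

$$|x_p-x_q|^2\le[h_q(x_p)-h_q(x_q)]+[h_p(x_q)-h_p(x_p)]=(q-p)(\varphi(p)-\varphi(q)).\tag{2}$$

In particular $\varphi$ is nonincreasing. For $p<q$ we also have $\frac12|x_p-x_q|^2\le\min h_q-\min h_p$. If $g$ is finite at a minimizer of $f$, then $\min h_p$ is bounded and nondecreasing, so (V3) is automatic.

When (1) holds we use the time $s=E(t)$, as in [3, Sect. 4]. Put $r(t)=1/\varepsilon(t)$, $\rho(s)=r(t)$ and $v(s)=u(t)$. Then

$$v'(s)+\partial h_{\rho(s)}(v(s))\ni0.\tag{3}$$

If $\varepsilon$ is $C^1$, then $\rho'=r\dot r$. The next lemma is a form of the basic estimate of [3].

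**LEMMA 2.2.** *Let $\varepsilon$ be $C^1$ and satisfy (1), and let $D(s)=|v(s)-x_{\rho(s)}|$. Then $x_{\rho(\cdot)}$ is locally absolutely continuous and, almost everywhere,*

$$(D^2)'+D^2\le\Big|\frac d{ds}x_{\rho(s)}\Big|^2\le\rho'(s)\,\Big|\frac d{ds}\varphi(\rho(s))\Big|.\tag{4}$$

*Proof.* The function $\rho$ is locally Lipschitz and $\varphi\circ\rho$ is monotone and bounded. So (2) and the Cauchy–Schwarz inequality give absolute continuity, and (2) gives the second inequality. By strong monotonicity, $\frac12(D^2)'\le-D^2+D\,|\frac d{ds}x_\rho|$, which implies the first. ∎

## 3. THE UNIVERSALLY "SLOW" PARAMETRIZATIONS

### 3.1. *Two tools for constructing counterexamples.*

Fix a parametrization. A *$\delta$-block* is a pair satisfying (V1), with $g$ finite everywhere, $g(0)=\min g=0$ and $\min f=0$ attained, such that
$$f(0)\le\delta^2,\qquad\sup_{\varepsilon>0}|x(\varepsilon)|\le\delta,\qquad\sup_{t\ge0}|u(t)|\ge\tfrac12,$$
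where $u$ is the trajectory starting at $0$. By Sect. 2, a block is a viscosity pair.

**LEMMA 3.1.** *If $\delta$-blocks exist for arbitrarily small $\delta$, then there is a viscosity pair all of whose trajectories are unbounded. If $f$ (respectively $g$) is quadratic in every block, the same is true of this pair.*

*Proof.* Take a $4^{-k}$-block on a space $H_k$, and replace its functions by $f_k=4^kf(2^{-k}\cdot)$ and $g_k=4^kg(2^{-k}\cdot)$. Then
$$f_k(0)\le4^{-k},\qquad|x_k(\varepsilon)|\le2^{-k},\qquad\sup|u_k|\ge2^{k-1}.$$
On $\bigoplus_{k\ge1}H_k$ set $f=\sum f_k$ and $g=\sum g_k$. These functions are closed, convex and finite at $0$. They satisfy (V1), and each is quadratic when its summands are.

Minimizing finitely many $f_k$ and setting the other components to zero proves (V2). We have $x(\varepsilon)=(x_k(\varepsilon))_k$, so (V3) follows by dominated convergence.

By Lemma 2.1, $\sum_k\int|\dot u_k|^2\le1$. Hence $u=(u_k)_k$ is locally absolutely continuous, and summing the subgradient inequalities shows that it is a trajectory. It is unbounded, and every other trajectory stays at a bounded distance from it. ∎

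The second lemma describes a point that is pushed alternately by the two sides of a wedge. We write $\sigma_j=(-1)^j$.

**LEMMA 3.2.** *Let $b,\Lambda>0$, $Q=(1+\Lambda)/b$ and $n>2Q/b$. On a compact interval of length at most $1$, let $w\ge0$ and $z$ be absolutely continuous with*

$$w'=b(F_++F_-)-\lambda_1w,\qquad z'=F_+-F_--\lambda_2z,\tag{5}$$

*where $F_\pm\ge0$, $0\le\lambda_1\le\Lambda$ and $\lambda_2\ge0$. Suppose there are successive disjoint subintervals $I_1,\dots,I_{2n}$ with the following property: if $w<1$ and $\sigma_jz<b/2$ throughout $I_j$, then $\int_{I_j}F_{\sigma_j}>Q$. Then $\max w\ge1$.*

*Proof.* Suppose $w<1$ everywhere. Integrating the first equation gives $\int(F_++F_-)\le Q$. So each $I_j$ contains a point where $\sigma_jz\ge b/2$. The positive part $z^+$ therefore rises from $0$ to $b/2$ at least $n$ times. Since $(z^+)'\le F_+$, we get $Q\ge nb/2$, a contradiction. ∎

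### 3.2. *The characterization.*

**THEOREM 3.3.** *A parametrization is slow for all viscosity pairs if and only if it satisfies (1) and the following condition.*

**(U)** *There is an integer $N$ such that, for every interval $I$ with $\int_I\varepsilon=1$, one can find $\varepsilon_1,\dots,\varepsilon_N>0$ with*
$$\int_I\ \min_{1\le j\le N}\Big|1-\frac{\varepsilon(t)}{\varepsilon_j}\Big|\,dt\le N.$$

*If (1) holds and (U) fails, there is a viscosity pair all of whose trajectories are unbounded.*

*Proof.* The example $f=0$, $g(x)=x^2/2$ of [3] shows that (1) is necessary, so we assume it. In the time $s$, condition (U) says that for every $T\ge0$ there is a set $R\subset(0,+\infty)$ of at most $N$ points with

$$\int_T^{T+1}\operatorname{dist}(\rho(s),R)\,ds\le N.\tag{6}$$

(a) *Sufficiency.* Let $\delta_T$ be the larger of $\varphi(\rho(T))^{1/2}$ and $\sup_{p\ge\rho(T)}|x_p-x^*|$, so that $\delta_T\to0$. In (6) we may suppose $R\subset[\rho(T),+\infty)$.

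Since $\rho$ is monotone, $[T,T+1]$ splits into at most $N$ intervals, on each of which one fixed $p\in R$ is nearest to $\rho(s)$. On such an interval, (3) and (2) give
$$\tfrac12\tfrac d{ds}|v-x_p|^2\le h_\rho(x_p)-h_\rho(v)\le\delta_T^2|\rho-p|-\tfrac12|v-x_\rho|^2.$$
Using $|v-x_\rho|^2\ge\frac12|v-x_p|^2-4\delta_T^2$, we obtain
$$\tfrac d{ds}|v-x_p|^2+\tfrac12|v-x_p|^2\le\delta_T^2\,(2|\rho-p|+4).$$
Hence, for $s_0\le s_1$ in the closure of this interval,
$$|v(s_1)-x^*|\le e^{-(s_1-s_0)/4}|v(s_0)-x^*|+\big(2+\sqrt{2N+4}\big)\delta_T.$$
Combining at most $N$ such inequalities yields
$$|v(s)-x^*|\le e^{-(s-T)/4}|v(T)-x^*|+C_N\delta_T\qquad(T\le s\le T+1).$$
Iterating over the integers $T$ proves that $v(s)\to x^*$.

(b) *Choice of a time window.* Suppose now that (U) fails. Fix $b\in(0,1/4)$. By Lemma 3.1 it is enough to construct a $3b$-block. Let $Q=2/b$, and choose integers $n>2Q/b$ and $M\ge4n/b^2$.

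We claim that there are $T$ and $\rho(T)=p_0<\dots<p_{2n}$ such that the functions $\theta_j(p)=(\min\{p-p_{j-1},\,p_j-p\})^+$ satisfy

$$\int_T^{T+1}\theta_j(\rho(s))\,ds=nM\qquad(1\le j\le2n).\tag{7}$$

Given $T$ and $p_{j-1}$, this integral is a continuous function of $p_j$. It vanishes at $p_j=p_{j-1}$ and equals $\int_T^{T+1}(\rho-p_{j-1})^+$ for large $p_j$. So we can choose $p_j$ unless the latter integral is less than $nM$. If the construction stops at some $j\le2n$, then $R=\{p_0,\dots,p_{j-1}\}$ makes the integral in (6) at most $2n^2M$. As (U) fails, this cannot happen for every $T$. The claim follows.

(c) *The block.* Let $c_j$ and $d_j$ be the midpoint and the half-length of $[p_{j-1},p_j]$. For $\xi=(w,z)\in\mathbb R^2$ put
$$\psi_j(\xi)=\tfrac12\big[(2b-bw-\sigma_jz)^+\big]^2.$$
Note that $\psi_j\le8b^2\le1$ on the set $\Sigma=\{w\ge0,\ |z|\le2b\}$.

Write the points of $\mathbb R^2\times\mathbb R^{2n}$ as $x=(\xi,\eta Y)$, where $\eta>0$ will be small, and define
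$$f(x)=\frac1M\sum_j(2-Y_j)\ \text{ if }Y\in[0,2]^{2n},\qquad f(x)=+\infty\ \text{ otherwise},$$
$$g(x)=\frac12|x|^2+\frac1M\sum_j\Big(c_j|Y_j|+d_j\max\{|1-Y_j|,\psi_j(\xi)\}-d_j\Big).$$
Then (V1) holds, $\min f=0$ and $f(0)\le b^2$. Since $c_j>d_j$, we also have $g\ge0=g(0)$.

For $|Z|\le1$, $a\ge0$, $d>0$ and $k\in\mathbb R$ one has
$$kZ+d\max\{|Z|,a\}\ge(d-|k|)^+a-(|k|-d)^+.$$
When $a\le1$, equality holds at $Z=-a\operatorname{sgn}k$ if $|k|\le d$, and at $Z=-\operatorname{sgn}k$ otherwise. Apply this with $Z=1-Y_j$, $k=p-c_j$, $d=d_j$ and $a=\psi_j(\xi)$. For a suitable constant $\gamma(p)$, the function
$$G_p(\xi,Y)=h_p(\xi,\eta Y)-\tfrac12\eta^2|Y|^2-\gamma(p),\qquad Y\in[0,2]^{2n},$$
is independent of $\eta$ and satisfies

$$G_p(\xi,Y)\ge\Phi_p(\xi):=\frac12|\xi|^2+\frac1M\sum_j\theta_j(p)\psi_j(\xi).\tag{8}$$

For $\xi\in\Sigma$, equality holds at a point $Y(\xi,p)$ which is a Borel function of $(\xi,p)$.

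For each $p$, at most one $\theta_j(p)$ is nonzero. Hence $\Phi_p=2b^2$ at one of the points $\xi=(0,\pm2b)$. Comparing $x_p$ with the corresponding point $(\xi,\eta Y(\xi,p))$ gives $|x_p|^2\le4b^2+8n\eta^2$. So $\sup_p|x_p|\le3b$ for small $\eta$.

(d) *The reduced trajectory.* Let $\bar\xi=(w,z)$ solve $\bar\xi'=-\nabla\Phi_{\rho(s)}(\bar\xi)$ with $\bar\xi(0)=0$. This is system (5) with $\lambda_1=\lambda_2=1$ and
$$F_\pm=\frac1M\sum_{\sigma_j=\pm1}\theta_j(\rho(s))\,(2b-bw\mp z)^+.$$
We have $w\ge0$, and $F_\pm=0$ when $\pm z\ge2b$. Thus $\bar\xi$ stays in $\Sigma$.

Let $I_j=\{s\in[T,T+1]:p_{j-1}<\rho(s)<p_j\}$. If $w<1$ and $\sigma_jz<b/2$ on $I_j$, then (7) gives $\int_{I_j}F_{\sigma_j}\ge nb/2>Q$. By Lemma 3.2, $w\ge1$ somewhere in $[T,T+1]$.

(e) *The true trajectory.* Put $\bar Y(s)=Y(\bar\xi(s),\rho(s))$. The function $G_{\rho(s)}$ is Lipschitz in $Y$, uniformly for $s\le T+1$. By approximation in $L^1$, there is a Lipschitz map $\tilde Y:[0,T+1]\to[0,2]^{2n}$ such that the nonnegative function
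$$\omega(s)=G_{\rho(s)}(\bar\xi,\tilde Y)-G_{\rho(s)}(\bar\xi,\bar Y)$$
has integral at most $1/16$.

Let $v=(\xi,\eta Y)$ solve (3) with $v(0)=0$, and put $\tilde v=(\bar\xi,\eta\tilde Y)$. The subgradient inequalities for $h_\rho$ and $\Phi_\rho$, followed by (8), give
$$\tfrac12\tfrac d{ds}|v-\tilde v|^2\le h_\rho(\tilde v)-h_\rho(v)+\Phi_\rho(\xi)-\Phi_\rho(\bar\xi)-\eta^2\langle\tilde Y',Y-\tilde Y\rangle\le\omega+C\eta^2,$$
with $C$ independent of $\eta$. Since $|v(0)-\tilde v(0)|=O(\eta)$, we get $|v-\tilde v|\le1/2$ on $[0,T+1]$ for small $\eta$. By (d), $\sup|v|\ge1/2$, so $(f,g)$ is a $3b$-block. ∎

**Remark.** The staircase of the Introduction satisfies (U) with $N=2$. The larger function $2(1+t)^{-3/5}$ does not, by Theorem 4.2 below. So increasing a universally slow parametrization can destroy convergence.

## 4. SMOOTH PARAMETRIZATIONS: THREE THRESHOLDS

### 4.1. *The speed of the optimal trajectory.*

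By (2), the curve $p\mapsto x_p$ has a derivative that is square integrable near $+\infty$. Quadratic data give pointwise bounds.

**LEMMA 4.1.** *Let $(f,g)$ be a viscosity pair.*

(a) *If $f$ or $g$ is quadratic, then $|x_p-x_q|^2\le2q\,m(p)(q-p)^2/p^2$ for $p<q$.*

(b) *If both are quadratic, then $x_p$ is analytic in $p$, and $|dx_p/dp|=o((\ln p)/p)$ as $p\to+\infty$.*

*Proof.* (a) Let $\frac12\|Lx-l\|^2$ be the quadratic function, and put $d=\|L(x_p-x_q)\|$.

Suppose it is $f$, and let $\Delta$ be the right side of (2). Strong convexity along the segment $[x_p,x_q]$ shows that the two brackets in (2) are at least $qd^2/2$ and $pd^2/2$. Thus $\Delta\ge pd^2$. By convexity, $\varphi(p)-\varphi(q)\le d\sqrt{2\varphi(p)}$. Therefore $\Delta\le2m(p)(q-p)^2/p$, and (2) gives the claim.

Suppose it is $g$. Both brackets are now at least $d^2/2$. Dividing them by $q$ and $p$ respectively and adding, we get
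$$\frac{d^2}q\le\Big(\frac1p-\frac1q\Big)\big(g(x_q)-g(x_p)\big)\le\frac{q-p}{pq}\,d\sqrt{2g(x_q)}.$$
The claim follows because $g(x_q)\le q\,m(p)$ and, by (V1), $|x_p-x_q|\le d$.

(b) Write $f=\frac12\|L_1x-l_1\|^2$ and $g=\frac12\|L_2x-l_2\|^2$. The space $V=\operatorname{dom}L_1\cap\operatorname{dom}L_2$ is a Hilbert space for the norm $(\|L_1x\|^2+\|L_2x\|^2)^{1/2}$, which dominates $|x|$. Taking adjoints with respect to $V$, we have $L_1^*L_1+L_2^*L_2=I$ and
$$x_p=\big(I+(p-1)L_1^*L_1\big)^{-1}(pL_1^*l_1+L_2^*l_2).$$
After complexification, this is holomorphic for $\operatorname{Re}p>1$ and bounded there by $C|p|$.

For real $p>2$, let $Z(\zeta)=x_{p(1+\zeta/2)}-x^*$. Then $|Z|\le Cp$ on the closed unit disc. By (V3), $|Z|\le\delta(p)$ on $[-1,1]$, where $\delta(p)\to0$. By Cauchy's estimates, the Taylor polynomial of degree $n$ of $Z$ is bounded by $\delta(p)+Cp2^{-n}$ on $[-\frac12,\frac12]$.

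Bernstein's inequality states that a real polynomial of degree $n$, bounded by $1$ on $[-\frac12,\frac12]$, has derivative at most $2n$ in modulus at $0$. Applying it to scalar products with unit vectors gives
$$\frac p2\Big|\frac{dx_p}{dp}\Big|=|Z'(0)|\le2n\big(\delta(p)+Cp2^{-n}\big).$$
We conclude by taking $n=\lceil2\log_2p\rceil$. ∎

### 4.2. *The thresholds.*

**THEOREM 4.2.** *Let $\varepsilon$ be a $C^1$ parametrization. It is slow*

(i) *for all viscosity pairs, if $\dot\varepsilon=O(\varepsilon^3)$;*

(ii) *for those with $f$ or $g$ quadratic, if $\dot\varepsilon=O(\varepsilon^{5/2})$;*

(iii) *for those with $f$ and $g$ quadratic, if $\dot\varepsilon=O(\varepsilon^2/\ln(1/\varepsilon))$.*

*Conversely, suppose that $1/\varepsilon$ is concave and that one of these conditions fails as $t\to+\infty$. Then the corresponding class contains a pair all of whose trajectories are unbounded.*

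*In case (ii) there is such a pair with $f$ quadratic. There is also one on $H=L^2(0,\pi)$, with $\nabla f$ Lipschitz and with $g(x)=\frac12\int_0^\pi|x'|^2$ on $\operatorname{dom}g=H_0^1(0,\pi)$.*

*Proof.* The three conditions say that $\Omega(r)\dot r$ is bounded above, where $\Omega(r)=r$, $\sqrt r$ and $\ln r$ respectively. Each of them implies that $\dot r$ is bounded, and so does the concavity of $r$. Thus (1) holds throughout.

(a) *Sufficiency.* In case (i), $\rho'$ is bounded, so the right side of (4) is integrable. In case (ii), Lemma 4.1 gives $|\frac d{ds}x_\rho|^2\le2m(r)\,r\dot r^2\to0$. In case (iii), it gives $|\frac d{ds}x_\rho|=o(1)\,\dot r\ln r\to0$. In every case (4) implies $D\to0$, and hence $u(t)\to x^*$.

(b) *Choice of the time windows.* From now on $r$ is concave and $\Omega(r)\dot r$ is unbounded above. Let $t_*\to+\infty$ run through a sequence of times at which this function equals its maximum over $[0,t_*]$. Put $r_*=r(t_*)$ and $\nu=\dot r(t_*)$. Then $0<\nu\le\dot r(0)$ and $\Omega(r_*)\nu\to+\infty$. Below, limits are taken along this sequence, and $C$ denotes constants independent of $t_*$.

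Let $\ell=\min\{1,1/(2\dot r(0))\}$. For large $t_*$, the interval $[t_*-\ell r_*,t_*]$ lies in $[0,+\infty)$. On it we have $r\ge r_*/2$, and so $\Omega(r)\ge\Omega(r_*)/2$. Concavity and the choice of $t_*$ then give $\nu\le\dot r\le2\nu$ there.

Introduce the local time $\tau=(t-t_*)/r_*$ and the function $\lambda(\tau)=r_*\varepsilon(t)$. Then (DADA) becomes
$$\frac{du}{d\tau}+\partial(r_*f+\lambda g)(u)\ni0,$$
with $\lambda(0)=1$ and

$$1\le\lambda\le2,\qquad\nu\le-\frac d{d\tau}\ln\lambda\le4\nu\qquad\text{on }J=[-\ell,0].\tag{9}$$

We put $J'=[-\ell/2,0]$. In steps (d) and (e), time derivatives are taken with respect to $\tau$.

(c) *Necessity in (i).* The window contains an $s$-interval of length $\ell$ on which $\rho'\ge A:=r_*\nu/2$. If $R$ has at most $N$ points, the part of this interval where $\operatorname{dist}(\rho,R)\le A\ell/(4N)$ has measure at most $\ell/2$. The integral of $\operatorname{dist}(\rho,R)$ is thus at least $A\ell^2/(8N)$, which tends to $+\infty$. So (U) fails, and Theorem 3.3 applies.

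(d) *Necessity in (ii).* Here $r_*\nu^2\to+\infty$. Fix $\mu_1,\mu_2\ge1$ and $b>0$, and take $Q,n$ as in Lemma 3.2 with $\Lambda=2\mu_1$. Choose $\kappa$ with $\kappa b\ell/18\ge2\pi(n+1)$, and then $K>2\kappa bQ$. Let $\psi$ be a smooth convex function with $\psi=0$ on $(-\infty,0]$ and $\psi'=K$ on $[b/2,+\infty)$. None of these choices depends on $t_*$.

Put $\mu=\lfloor\sqrt{r_*}\rfloor^2$, so that $\mu\nu^2\to+\infty$. On $\mathbb R^3$ define
$$c(y)=3b\sin(\kappa y/\nu),\qquad W(w,z,y)=\sum_\pm\psi\big(\pm(c(y)-z)-bw\big),$$
$$r_*f=\frac\mu2(y-b)^2+W,\qquad g=\frac12(\mu_1w^2+\mu_2z^2+\mu y^2).$$
We treat at the same time the variant in which $W$ is moved from $r_*f$ to $g$, so that $f$ is quadratic.

The Hessian of $W$ has norm at most $C\nu^{-2}$ and is bounded below by $-C\nu^{-2}\,dy^2$. Hence, for large $t_*$ and in both variants, (V1) holds and $f$ is convex with a $2$-Lipschitz gradient. Since $W(0,c(y),y)=0$, we have $\min f=0$, $g(0)=\min g=0$ and $f(0)\le b^2/2$.

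Given any $\varepsilon>0$, let $\lambda=r_*\varepsilon$ and $y_0=b/(1+\lambda)$. Comparing $x(\varepsilon)=(w,z,y)$ with $(0,c(y_0),y_0)$ gives
$$\mu(1+\lambda)(y-y_0)^2+\lambda(\mu_1w^2+\mu_2z^2)\le9\lambda\mu_2b^2.$$
Therefore $|x(\varepsilon)|\le4b\sqrt{\mu_2}$.

Now let $(w,z,y)$ be the trajectory starting at $0$ at time $t=0$. In both variants,
$$y'=-(1+\lambda)\big[\mu(y-y_0)+\zeta\big]\qquad\text{with }|\zeta|\le C/\nu.$$
Thus $|y|\le b+C/(\mu\nu)$ at all times. By (9), $b\nu/9\le y_0'\le2b\nu$ on $J$. Hence
$$|y-y_0|\le Ce^{-\mu(\tau+\ell)}+\frac C{\mu\nu}\qquad\text{on }J.$$
It follows that $|y-y_0|/\nu\le C/(\mu\nu^2)\to0$ uniformly on $J'$.

On $J'$ the phase $\kappa y_0/\nu$ increases by at least $2\pi(n+1)$, with speed at most $2\kappa b$. So there are successive disjoint intervals $I_1,\dots,I_{2n}\subset J'$, each of length at least $1/(2\kappa b)$, on which $\sigma_j\sin(\kappa y_0/\nu)\ge\sqrt3/2$. For large $t_*$ we then have $\sigma_jc(y)\ge2b$ on $I_j$.

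The components $(w,z)$ satisfy (5) with $\lambda_i=\lambda\mu_i$ and $F_\pm=\psi'(\pm(c(y)-z)-bw)$. In the variant, $F_\pm$ is multiplied by $\lambda$, which is at least $1$ on $J$. In both cases $w\ge0$. If $w<1$ and $\sigma_jz<b/2$ on $I_j$, then $F_{\sigma_j}\ge K$ there, and $\int_{I_j}F_{\sigma_j}>Q$.

By Lemma 3.2 we have obtained a $4b\sqrt{\mu_2}$-block. Since $b$ is arbitrary, Lemma 3.1 applies to either variant.

For the last assertion of the theorem, use the orthonormal sine basis of $L^2(0,\pi)$, in which the Dirichlet integral is $\frac12\sum j^2x_j^2$. For each successive block take the first two unused modes, which fixes $\mu_1$ and $\mu_2$. Next choose $b$. Finally take $t_*$ so large that the mode with eigenvalue $\mu$ is unused as well. The rescaling in Lemma 3.1 changes neither $g$ nor the Lipschitz constant of $\nabla f$. Since $\sum|\nabla f_k(0)|^2\le4\sum f_k(0)<+\infty$, the sum $f$ is finite and has a $2$-Lipschitz gradient.

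(e) *Necessity in (iii).* Here $1/\nu=o(\ln r_*)$. Fix $n$ and put $\ell_i=16^{-i}\ell$ for $1\le i\le n$. There is a trigonometric polynomial $\Theta:\mathbb R\to\mathbb R^n$ with
$$|\Theta|\le2,\qquad\Theta_i\ge0,\qquad\Theta_i\ge1\ \text{ on }[\ell_i,8\ell_i].$$
To construct it, take continuous $2\pi$-periodic functions with values in $[0,1]$ and disjoint supports, the $i$th being equal to $1$ on $[\ell_i,8\ell_i]$. Add $1/(2\sqrt n)$ to each, and approximate uniformly within $1/(2\sqrt n)$.

Define
$$X(a)=e^{-a^2}\Theta(a/\nu),\qquad c(a)=\frac{X(a-\mathrm i\pi)-X(a+\mathrm i\pi)}{2\pi\mathrm i}.$$
For real $a$, the vector $c(a)$ is real and $|c(a)|\le e^{C/\nu-a^2}$. The residue theorem, applied to $X(a)e^a/(e^a-\lambda)$ in the strip $|\operatorname{Im}a|\le\pi$, gives the Stieltjes representation

$$X(\ln\lambda)=\int_{\mathbb R}c(a)\,\frac{e^a}{e^a+\lambda}\,da\qquad(\lambda>0).\tag{10}$$

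Let $d\gamma=\pi^{-1/2}e^{-a^2}da$, and define $B:L^2(\gamma)\to\mathbb R^n$ by $BY=\int c(a)Y(a)\,da$. Its norm is at most $\Gamma=e^{C/\nu}$, and $\Gamma^3/r_*\to0$. For $(\xi,Y)\in\mathbb R^n\oplus L^2(\gamma)$ put
$$r_*f=\frac12\sum_i\frac{(\xi-BY)_i^2}{\ell_i}+\frac{r_*}2\int e^a(Y-1)^2\,d\gamma,\qquad g=|\xi-BY|^2+\frac{r_*}2\|Y\|^2.$$
Both functions are quadratic, $\min f=0$ and $f(0)<1$. Condition (V1) holds as soon as $r_*\ge2\Gamma^2+1$. By (10), the minimizer of $r_*f+\lambda g$ is
$$Y^0(a)=\frac{e^a}{e^a+\lambda},\qquad\xi=BY^0=X(\ln\lambda).$$
Hence $|x(\varepsilon)|\le3$ for every $\varepsilon>0$.

We claim that the trajectory $u=(\xi,Y)$ starting at $0$ satisfies $\sup|u|\ge\sqrt n/30$ for large $t_*$. We may suppose that $|u|\le\sqrt n$ on $J$. With $d_i=\ell_i^{-1}+2\lambda$ and $A=\operatorname{diag}(d_i)$, the equations are
$$\xi'=-A(\xi-BY),\qquad Y'=-r_*(e^a+\lambda)(Y-Y^0)+B^*A(\xi-BY).$$
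On $J$ the last term has norm at most $C\Gamma^2$, and $\|(Y^0)'\|\le4\nu$. Thus
$$\|Y-Y^0\|'\le-r_*\|Y-Y^0\|+C\Gamma^2\qquad\text{on }J.$$
Consequently $|BY-X(\ln\lambda)|\le C\Gamma^3/r_*\to0$ uniformly on $J'$. Variation of constants gives
$$\xi_i(0)=e^{-\int_{J'}d_i}\,\xi_i(-\ell/2)+\int_{J'}d_i(\tau)\,e^{-\int_\tau^0d_i}\,X_i(\ln\lambda(\tau))\,d\tau+o(1).$$

The integrand is nonnegative. For $\tau\in[-2\ell_i,-\ell_i]$, (9) gives $(\ln\lambda)/\nu\in[\ell_i,8\ell_i]$, so that $X_i(\ln\lambda)\ge e^{-(\ln2)^2}\ge\frac12$. Since $1\le\ell_id_i\le\frac54$, the integral is at least $\frac12e^{-5/2}>\frac1{25}$. The terms containing $\xi_i(-\ell/2)$ form a vector of norm at most $e^{-8}\sqrt n$. Therefore $|\xi(0)|\ge\sqrt n/30$ for large $t_*$, as claimed.

Rescaling lengths by the factor $15/\sqrt n$, as in Lemma 3.1, produces a quadratic $(45/\sqrt n)$-block. Since $n$ is arbitrary, that lemma completes the proof. ∎

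**Example (Powers and Logarithms).** The parametrization $(1+t)^{-\alpha}$, $\alpha>0$, is slow for the three classes exactly when $\alpha\le1/2$, $\alpha\le2/3$ and $\alpha<1$ respectively. For $\gamma\ge0$ and large $t_0$, the parametrization $(\ln(t_0+t))^\gamma/(t_0+t)$ is slow for the third class exactly when $\gamma\ge1$. In particular, $1/(1+t)$ can fail for a linear equation.

**Example (Vanishing Viscosity).** In cases (i) and (ii), the proof that $D\to0$ does not use (V3). Let $g$ be the Dirichlet integral on $H_0^1(0,\pi)$, and let $f$ be the lower semicontinuous envelope in $L^2$ of a nonnegative proper convex functional defined on $H_0^1$. This covers nonnegative convex integral functionals with linear growth, and (V2) is automatic. For $\varepsilon(t)=(1+t)^{-\alpha}$ with $0<\alpha\le2/3$ we obtain $|u(t)-x(\varepsilon(t))|\to0$. So the evolution converges if and only if the stationary viscosity method does, whatever the regularity of the limit.

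## 5. CONVERGENCE IN THE MEAN AND CONVERGENCE TO A WRONG SOLUTION

For general pairs and power laws, the exponent $2/3$ marks a change in the way convergence can fail.

**THEOREM 5.1.** *Let $\varepsilon(t)=(1+t)^{-\alpha}$.*

(a) *If $0<\alpha\le2/3$, every trajectory of every viscosity pair satisfies*
$$\lim_{T\to+\infty}\frac1T\int_0^T|u(t)-x^*|^2\,dt=0.$$

(b) *If $2/3<\alpha\le1$, there is a viscosity pair on $\mathbb R^3$, with $f(w,z,y)=\frac12y^2$, such that $x^*=0$ and every trajectory converges to $(1,0,0)$.*

*Proof.* (a) In the original time, (4) reads
$$\frac d{dt}(rD^2)+(1-\dot r)D^2\le r^2\dot r\,k(t),\qquad k(t)=\Big|\frac d{dt}\varphi(r(t))\Big|.$$
The function $k$ is integrable, $\dot r\le2/3$, and $r^2\dot r\le1+t$. Hence
$$\frac13\int_0^TD^2\,dt\le D(0)^2+\int_0^T(1+t)k(t)\,dt=o(T).$$
The assertion follows from (V3).

(b) We prescribe a trajectory and then build $g$ around it. If $\alpha<1$, then $\rho(s)=(1+(1-\alpha)s)^{\alpha/(1-\alpha)}$, and if $\alpha=1$, then $\rho(s)=e^s$. In either case there is $k>2$ such that $\rho\ge s^k$ and $s\rho'\ge2\rho$ for large $s$.

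Fix $\beta\in(0,1)$ with $2+10\beta<k$, and let $\theta$ be a primitive of $8s^{2\beta}$. Set
$$\bar y(s)=s^{-\beta},\qquad\bar\xi(s)=\Big(1+\tfrac14s^{-2\beta}\sin2\theta,\ s^{-\beta}\sin\theta\Big),$$
$$a(s)=\big(0,\ s^{-\beta}(\sin\theta+\cos\theta)\big).$$
Define a function $L(\xi,y)$, affine in $\xi\in\mathbb R^2$, by
$$L(\xi,\bar y(s))=-\big\langle\bar\xi'(s)+2\bar\xi(s),\ \xi-a(s)\big\rangle.$$
A direct computation gives

$$L(\bar\xi(s),\bar y(s))=-4\cos2\theta-2+8\cos^2\theta+o(1)=2+o(1).\tag{11}$$

Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,+\infty)$. For a large $s_1$, put
$$g(\xi,y)=|\xi|^2+\psi(L(\xi,y))+g_0(y)\qquad\text{if }|\xi|\le2,\ 0<y\le\bar y(s_1),$$
and $g=+\infty$ elsewhere. Here $g_0$ is determined, up to a constant, by

$$g_0'(\bar y(s))=-\rho(s)\bar y(s)-\bar y'(s)-L_y(\bar\xi(s),\bar y(s)).\tag{12}$$

By (11), $\psi'(L)=1$ along the curve $(\bar\xi,\bar y)$. Together with (12), this shows that for $s>s_1$ the curve solves $v'+\nabla(\rho f+g)(v)=0$. It converges to $(1,0,0)$.

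We now check that $(f,g)$ is a viscosity pair. The $j$th derivatives of $\bar\xi$ and $a$ are $O(s^{2j\beta})$, and $\partial_y=-\beta^{-1}s^{1+\beta}\partial_s$. So, uniformly for $|\xi|\le2$ and $y=\bar y(s)$,
$$|L_y|+|L_{\xi y}|=O(s^{1+5\beta}),\qquad|L_{yy}|=O(s^{2+8\beta}).$$
Differentiating (12) gives
$$g_0''(\bar y(s))=\beta^{-1}s\rho'-\rho+O(s^{2+8\beta})\ge\rho-O(s^{2+8\beta}).$$
Since $\psi''\ge0$ and $0\le\psi'\le1$, the Hessian of $g-\frac12|\cdot|^2$, evaluated on $(\hat\xi,\hat y)$, is at least
$$|\hat\xi|^2-2|L_{\xi y}|\,|\hat\xi|\,|\hat y|+(g_0''-1-|L_{yy}|)\,\hat y^2\ \ge\ \big(\rho-O(s^{2+10\beta})\big)\hat y^2.$$
This is nonnegative when $s_1$ is large, which proves (V1).

By (12), $g_0'(y)\le-1/y$ for small $y$. Thus $g\to+\infty$ as $y\to0$, and $g$ is closed. Condition (V2) is clear.

Write $x(\varepsilon)=(\xi,y)$ with $y=\bar y(s)$. Since $f(x(\varepsilon))\to0$, we have $y\to0$. Comparing with the point $(a(s),y)$, where $L=0$, gives $|\xi|\le|a(s)|\le2y$. So (V3) holds with $x^*=0$.

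Finally, $e^s|v(s)-(\bar\xi(s),\bar y(s))|$ is nonincreasing for $s>s_1$, for every solution $v$ of (3). Every trajectory therefore converges to $(1,0,0)$. ∎

## 6. OPEN PROBLEMS

1. Find the analogues of (U) for the two quadratic classes, without assuming that $1/\varepsilon$ is concave or smooth.
2. Characterize the parametrizations that are slow for all viscosity pairs in a fixed finite dimension. Is (1) sufficient in the plane?
3. In our example with the Dirichlet integral, $f$ is defined through Fourier coefficients. Does the exponent $2/3$ remain sharp when $f$ is a local integral functional?
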